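# A short variational proof of the linear probe bound for latent reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Tian and Lee state that a $k$-dimensional representation maximizing the Hirschfeld-Gebelein-Rényi (HGR) correlation between clean and perturbed samples has linear probe error $\widetilde O\big(\alpha/(1-\lambda_{k+1})+\sqrt{k/n_2}\big)$. Existing proofs of such bounds first identify the representation with the leading singular functions of an operator. We show that this step can be skipped. Comparing the optimum with two feasible competitors bounds the approximation error, and the variance of one sample average bounds the estimation error. A median step gives high probability. The proof is self-contained and uses no spectral decomposition, low-rank approximation theorem or uniform convergence. It covers arbitrary joint distributions and any number of classes, and it improves the second term to $k\log(1/\zeta)/n_2$ for small failure probability $\zeta$.

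## 1 Introduction

Many self-supervised learning (SSL) methods train encoders to agree on two views of a sample and are evaluated by fitting a linear classifier to the frozen features. In adversarial perturbation based latent reconstruction [1], the views are a clean sample and a perturbed copy, and agreement is measured by multi-dimensional HGR maximal correlation [2]. The main result of Chen, Tian and Lee [1, Theorem 3.3] bounds the error of the classifier in terms of the label error $\alpha$ under perturbation, the first discarded correlation $\lambda_{k+1}$, and the number $n_2$ of labels.

Their proof and its closest relatives [3, 4, 5, 6, 7, 8] are spectral. One diagonalizes the operator linking the views, shows that an optimal encoder spans its leading directions, and expands the label in that basis. The expansion is short, but it rests on a decomposition theorem and a characterization of all optima. A separate generalization theorem is then usually invoked for the classifier.

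The bound needs much less. Regress any function of each view on the features of that view. It suffices to know that both residuals are orthogonal to both sets of features, and that their correlation is at most $\lambda_{k+1}$. Each fact follows in a few lines from optimality. Moreover, the constraints make the features orthonormal, so the best least-squares probe is a mean and can be estimated by averaging. These devices are classical, and our contribution is the shorter route through them. Appendix B gives credits and a comparison, and Appendix C contains the whole proof.

## 2 Latent reconstruction and the averaging probe

**Latent reconstruction** Let $\mathbf x^2=\mathbf x$ be a clean sample and $\mathbf x^1=\mathbf x+\delta$ its perturbed view. Their joint distribution is arbitrary. The encoders $\psi,\eta$ take values in $\mathbb R^k$ and solve

$$
\rho=\sup_{\psi,\eta}\ \mathbb E\big[\psi(\mathbf x^1)^\top\eta(\mathbf x^2)\big]
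\quad\text{subject to}\quad
\mathbb E[\psi]=\mathbb E[\eta]=\mathbf 0,\quad
\mathbb E[\psi\psi^\top]=\mathbb E[\eta\eta^\top]=\mathbf I. \tag{1}
$$

The $(k+1)$-th maximal correlation is given by the usual min-max formula

$$
\lambda_{k+1}=\inf_{\phi_1,\dots,\phi_k}\ \sup_{a,b}\ \mathbb E\big[a(\mathbf x^1)\,b(\mathbf x^2)\big]. \tag{2}
$$

Here the $\phi_j$ are square-integrable functions of $\mathbf x^2$, the scalar functions $a,b$ have mean zero and second moment at most one, and $\mathbb E[b\phi_j]=0$ for every $j$. Appendix A relates (2) to the matrix notation of [1].

**Linear probe** Let $y(\mathbf x)\in[r]$ be the label, and let $\mathbf e_c\in\mathbb R^r$ be the one-hot vector of class $c$. A clean sample has features $\mathbf z=(1,\eta(\mathbf x))$, where the first coordinate supplies the intercept. For a weight matrix $\mathbf B$, put

$$
f_B(\mathbf x)=\arg\max_{c\in[r]}(\mathbf B^\top\mathbf z)_c,
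\qquad
\mathrm{Err}(\mathbf B)=\Pr_{\mathbf x}\big[f_B(\mathbf x)\ne y(\mathbf x)\big],
$$

with ties going to the smallest index.

**Estimation** The theorem in [1] leaves the estimator unspecified, and its proof considers probes in a Frobenius ball. We use the sample average of $\mathbf z\mathbf e_y^\top$, which is the standard orthogonal series estimator [9]. Up to a positive scale, which does not affect predictions, it maximizes the average score of the correct class over that ball. To obtain high confidence, Algorithm 1 combines several such averages by the median rule of [10, 11].

**Algorithm 1** Averaging probe

> Input: $n_2$ labeled samples $(\mathbf z_i,y_i)$ and $\zeta\in(0,1)$.
>
> 1. Set $m=\lceil\log_2(1/\zeta)\rceil$ and $\ell=\lfloor n_2/m\rfloor$. If $\ell=0$, return $\mathbf 0$.
> 2. Take $m$ disjoint blocks of $\ell$ samples. Let $\mathbf B_j$ be the average of $\mathbf z_i\mathbf e_{y_i}^\top$ over block $j$.
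> 3. Around each $\mathbf B_j$, take the smallest closed Frobenius ball containing $\mathbf B_i$ for more than $m/2$ indices $i$.
> 4. Return the center $\hat{\mathbf B}$ of the smallest of these balls.

## 3 Theoretical Analysis

We use the two assumptions of [1]. The first makes any optimum within the hypothesis class a global optimum.

**Assumption 3.1** (Realizability)**.** *The hypothesis class $\mathcal H$ contains a pair attaining the supremum in (1).*

The second says that the perturbation rarely destroys the label.

**Assumption 3.2** ($\alpha$-bounded error)**.** *Some classifier $f^*$ satisfies $\Pr[f^*(\mathbf x^2)\ne y(\mathbf x)]\le\alpha$ and $\Pr[f^*(\mathbf x^1)\ne y(\mathbf x)]\le\alpha$.*

**Theorem 3.3.** *Under these assumptions, let $(\psi^*,\eta^*)$ be any optimum of (1) in $\mathcal H$, and suppose $\lambda_{k+1}<1$. Run Algorithm 1 on $n_2$ i.i.d. labeled clean samples.*

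*(i) For $\mathbf z=(1,\eta^*(\mathbf x))$, with probability at least $1-\zeta$,*

$$
\mathrm{Err}(\hat{\mathbf B})\le\frac{4\alpha}{1-\lambda_{k+1}^2}+\frac{576\,(k+1)\lceil\log_2(1/\zeta)\rceil}{n_2}. \tag{3}
$$

*(ii) If the two views have the same marginal distribution, the same holds for $\mathbf z=(1,\psi^*(\mathbf x))$, with $8\alpha$ in place of $4\alpha$.*

*(iii) If the mean-zero conditions are dropped from (1) and (2), both statements hold without the intercept, so that $\hat{\mathbf B}\in\mathbb R^{k\times r}$.*

Since $\mathrm{Err}\le1$ and $\min(1,s)\le\sqrt s$, inequality (3) gives

$$
\mathrm{Err}(\hat{\mathbf B})\le\frac{4\alpha}{1-\lambda_{k+1}}+24\sqrt{\frac{(k+1)\lceil\log_2(1/\zeta)\rceil}{n_2}}.
$$

This is the bound of [1, Theorem 3.3], where the dependence on $\zeta$ is suppressed. The first term is the cost of keeping only $k$ features, and the second is the cost of having finitely many labels. Neither involves the number of classes, their balance, or a bound on the features.

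The three parts cover the conventions that appear in [1]. Its statement applies $\psi$ to clean samples, while its proof works with $\eta$ and assumes a symmetric joint distribution. Parts (i) and (ii) cover both encoders in that setting, and part (i) needs no symmetry. Its objective centers the features, while its proof counts the constant among the $k$ leading singular vectors. Part (iii) is exactly the latter convention.

## 4 Examples

Two examples show that the conventions taken from the proof in [1] cannot simply be omitted. Without them the stated bound is false for every estimator.

**Probing $\psi$ requires a link between the marginals** Let $\mathbf x$ be uniform on $\{0,1\}$, with different labels at the two points. Take $\delta=1/4$ and $k=1$, so that $\alpha=\lambda_2=0$. Problem (1) sees $\psi$ only at $1/4$ and $5/4$. An optimum may therefore have $\psi^*(0)=\psi^*(1)$, and then every probe on $\psi^*(\mathbf x)$ has error at least $1/2$.

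**Centered features require an intercept** Fix $0<p\le1/4$, and let $P$ give the points $1,2,3$ masses $p,p,1-2p$. Put $s=p(1+p)/(1-2p)$, and let $q$ take the values $1,p,-s$ at these points. Since $\mathbb E_P[q]=0$ and $q(i)q(j)\ge-s$,

$$
\Pr[\mathbf x^1=i,\ \mathbf x^2=j]=P(i)P(j)\big(1+q(i)q(j)/s\big)
$$

is a symmetric distribution with marginals $P$. Centered functions satisfy $\mathbb E[a(\mathbf x^1)b(\mathbf x^2)]=\mathbb E_P[aq]\,\mathbb E_P[bq]/s$. Hence $\lambda_2=0$, and for $k=1$ both optimal encoders are multiples of $q$.

Give point $1$ one label and points $2,3$ another. The pair $(1,3)$ has probability zero and the pair $(1,2)$ has probability at most $2p^2$, so Assumption 3.2 holds with $f^*=y$ and $\alpha=4p^2$. A probe without intercept predicts the same class at points $1$ and $2$, because $q$ is positive at both. Its error is at least $p=\sqrt\alpha/2$, which is not $O(\alpha)$.

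## 5 Conclusions

The linear probe guarantee for latent reconstruction can be proved without determining what the optimal encoders are. Their optimality controls the approximation error, and their constraints control the estimation error. Like the original theorem, our result concerns an exact population optimum of (1) and does not address whether training finds one.

## A Background

On finite spaces, [1] describes the maximal correlations as the singular values of the matrix

$$
\mathbf A_{ij}=\frac{P_{12}(i,j)}{\sqrt{P_1(i)P_2(j)}},
$$

where $P_{12}$ is the joint distribution and $P_1,P_2$ are its marginals. The isometries $a\mapsto\sqrt{P_1}\,a$ and $b\mapsto\sqrt{P_2}\,b$ turn $\mathbb E[ab]$ into the bilinear form of $\mathbf A$. The constant functions give a singular pair with value one. Thus (2) is the Courant-Fischer formula [12] for the $(k+1)$-th singular value. The constant pair is excluded from the count when the mean-zero conditions are imposed, and included otherwise.

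Only the immediate direction of that formula matters here. Choosing the $\phi_j$ to be the first $k$ right singular functions shows that (2) is at most the next singular value, and the bound (3) is nondecreasing in $\lambda_{k+1}$.

## B Related methods

**Spectral analyses** The principle that a target predictable from both views lies near the leading canonical directions goes back to Kakade and Foster [3] and Foster, Kakade and Zhang [13]. The closest predecessor of the theorem in [1] is Corollary 6.3 of Lee et al. [4], which bounds the downstream risk of nonlinear canonical correlation analysis through the Bayes error and a maximal correlation. HaoChen et al. [5] treat symmetric augmentation graphs using the Eckart-Young-Mirsky theorem, and Zhai [7] develops the operator view in general.

The shortest approximation arguments we know are the basis expansions of [3, 6], and our inequality (4) is a basis-free form of those estimates. To apply them to (1), one must first produce the basis and show that every optimum spans leading directions. The recent treatment in [8], for example, assumes an eigenbasis and a strict gap $\lambda_k>\lambda_{k+1}$ for this purpose.

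**Variational arguments** Our rotation is the usual stationarity argument for canonical correlations [14]. Our exchange uses the dimension count behind the Courant-Fischer and Ky Fan principles [12]. We apply them only to the two residuals of interest. Ties, continuous spectrum and asymmetry then require no separate treatment.

**Estimation of the probe** Chen et al. [1] invoke Rademacher complexity for probes of bounded norm. Lee et al. [4] analyze least squares under sub-Gaussian assumptions. Closest to our second step, Luthra et al. [8] use whitening to obtain a $k/n_2$ term in the expected error of a nearest-centroid rule for two balanced classes. Oberman [15] obtains a fast transductive rate by stability. Fast rates are therefore not new in themselves. The estimator and the median argument in our last two steps are standard [9, 10, 11], and we prove what we need of them.

Table 1 summarizes the simplification. Each entry in its last column is carried out in full below.

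Table 1: Ingredients of the proofs

| Task | Earlier proofs | This proof |
|---|---|---|
| Obtain a basis | Spectral or singular value decomposition | Not needed |
| Use optimality | Characterize all optima of a low-rank or trace problem | Compare with two competitors |
| Approximate the label | Expand in the full basis | Complete one square |
| Estimate the probe | Rademacher bounds, random-design regression, or centroid analysis | Variance of one average |
| Obtain high probability | Concentration inequalities | Markov's inequality and a union bound |

## C Proof of the main theorem

Write $\lambda=\lambda_{k+1}$, $\psi=\psi^*(\mathbf x^1)$ and $\eta=\eta^*(\mathbf x^2)$. For scalar random variables, let $\langle a,b\rangle=\mathbb E[ab]$ and $\|a\|^2=\mathbb E[a^2]$. The Euclidean norm is $|\cdot|$. By Assumption 3.1, $\mathbb E[\psi^\top\eta]=\rho$.

**Step 1: Approximation** Take square-integrable $g=g(\mathbf x^1)$ and $h=h(\mathbf x^2)$. Let $u$ be the residual of $g$ after orthogonal projection onto $U=\mathrm{span}(1,\psi_1,\dots,\psi_k)$. Let $v$ be the residual of $h$ after projection onto $V=\mathrm{span}(1,\eta_1,\dots,\eta_k)$. We show that

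$$
(1-\lambda^2)\max\big(\|u\|^2,\|v\|^2\big)\le\|g-h\|^2. \tag{4}
$$

*Rotation.* If $u\ne0$, replacing $\psi_i$ by $\psi_i\cos\theta+(u/\|u\|)\sin\theta$ preserves the constraints in (1). The objective is maximal at $\theta=0$, so its derivative $\langle u,\eta_i\rangle/\|u\|$ there vanishes. The same argument applies to $v$. Hence both $u$ and $v$ are orthogonal to $U+V$.

*Exchange.* We claim that $\langle u,v\rangle\le\lambda\|u\|\|v\|$. We may assume $u,v\ne0$. Then $\bar\psi=(\psi,u/\|u\|)$ and $\bar\eta=(\eta,v/\|v\|)$ satisfy the constraints of (1) in dimension $k+1$. Given $\phi_1,\dots,\phi_k$, choose a unit vector $\mathbf w_0\in\mathbb R^{k+1}$ solving the $k$ linear equations $\langle\mathbf w_0^\top\bar\eta,\phi_j\rangle=0$. Extend it to an orthonormal basis $\mathbf w_0,\dots,\mathbf w_k$. Then

$$
\rho+\frac{\langle u,v\rangle}{\|u\|\|v\|}
=\mathbb E[\bar\psi^\top\bar\eta]
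=\sum_{j=0}^k\langle\mathbf w_j^\top\bar\psi,\mathbf w_j^\top\bar\eta\rangle
\le\langle\mathbf w_0^\top\bar\psi,\mathbf w_0^\top\bar\eta\rangle+\rho,
$$

because the pairs with $j\ge1$ form a feasible point of (1). The pair with $j=0$ is admissible in the supremum in (2). Cancelling $\rho$ and taking the infimum over the $\phi_j$ proves the claim.

Now $g-h$ is the sum of $u-v$ and an element of $U+V$. The two facts give

$$
\|g-h\|^2\ge\|u-v\|^2\ge\|u\|^2-2\lambda\|u\|\|v\|+\|v\|^2
=\big(\|u\|-\lambda\|v\|\big)^2+(1-\lambda^2)\|v\|^2.
$$

Completing the square the other way gives the bound for $u$, and (4) follows.

Let $\varepsilon=\min_{\mathbf B}\mathbb E|\mathbf e_{y(\mathbf x)}-\mathbf B^\top\mathbf z|^2$. Apply (4) to each coordinate of $\mathbf e_{f^*(\mathbf x^1)}$ and $\mathbf e_{y(\mathbf x^2)}$, and sum over the classes. The terms $\|v\|^2$ add up to $\varepsilon$, so

$$
(1-\lambda^2)\,\varepsilon\le2\Pr\big[f^*(\mathbf x^1)\ne y(\mathbf x^2)\big]\le2\alpha. \tag{5}
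$$

**Step 2: Estimation** Since $\mathbb E[\mathbf z\mathbf z^\top]=\mathbf I$, the minimum $\varepsilon$ is attained at $\mathbf B^*=\mathbb E[\mathbf z\mathbf e_y^\top]$. If a score vector $\mathbf s$ has $s_c\ge s_y$ for some $c\ne y$, then

$$
|\mathbf e_y-\mathbf s|^2\ge(1-s_y)^2+s_c^2\ge\tfrac12(1-s_y+s_c)^2\ge\tfrac12.
$$

Together with Pythagoras, this shows that every $\mathbf B$ satisfies

$$
\mathrm{Err}(\mathbf B)\le2\,\mathbb E|\mathbf e_y-\mathbf B^\top\mathbf z|^2=2\varepsilon+2\|\mathbf B-\mathbf B^*\|_F^2. \tag{6}
$$

If $n_2<m$, the bound (3) is trivial. Otherwise $\ell\ge n_2/(2m)$. Each $\mathbf B_j$ averages $\ell$ independent matrices with mean $\mathbf B^*$, so

$$
\mathbb E\|\mathbf B_j-\mathbf B^*\|_F^2\le\frac{\mathbb E\|\mathbf z\mathbf e_y^\top\|_F^2}{\ell}=\frac{\mathbb E|\mathbf z|^2}{\ell}\le\frac{k+1}{\ell}. \tag{7}
$$

**Step 3: Confidence** Put $t=4\sqrt{(k+1)/\ell}$, and call $\mathbf B_j$ good if $\|\mathbf B_j-\mathbf B^*\|_F\le t$. By (7) and Markov's inequality, each block fails to be good with probability at most $1/16$. By independence and a union bound over sets of blocks, at least half fail with probability at most $2^m16^{-m/2}=2^{-m}\le\zeta$.

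Suppose instead that more than half are good. The ball of radius $2t$ around a good average contains all the good ones, so the ball chosen by Algorithm 1 has radius at most $2t$. It contains a good average, because two majorities intersect. Hence $\|\hat{\mathbf B}-\mathbf B^*\|_F\le3t$. By (5) and (6),

$$
\mathrm{Err}(\hat{\mathbf B})\le2\varepsilon+18t^2\le\frac{4\alpha}{1-\lambda^2}+\frac{576(k+1)m}{n_2},
$$

which is part (i).

**Parts (ii) and (iii)** If $\mathbf x^1$ has the distribution of $\mathbf x$, then $\mathbf z=(1,\psi^*(\mathbf x))$ also satisfies $\mathbb E[\mathbf z\mathbf z^\top]=\mathbf I$. Assumption 3.2 gives

$$
\Pr[y(\mathbf x^1)\ne y(\mathbf x^2)]\le\Pr[y(\mathbf x^1)\ne f^*(\mathbf x^1)]+\Pr[f^*(\mathbf x^1)\ne y(\mathbf x^2)]\le2\alpha.
$$

Apply (4) to the coordinates of $\mathbf e_{y(\mathbf x^1)}$ and $\mathbf e_{y(\mathbf x^2)}$. This time the terms $\|u\|^2$ add up to $\varepsilon$, so $(1-\lambda^2)\varepsilon\le4\alpha$. Steps 2 and 3 are unchanged, which proves (ii).

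The constant in $U$ and $V$ served only to make $u$ and $v$ satisfy the mean-zero conditions. When those conditions are dropped, delete it from $U$, $V$ and $\mathbf z$. The same proof gives (iii). ∎

**Remark** (Other estimators)**.** By (6), any estimator of the mean $\mathbf B^*$ yields a probe. For the plain average of all $n_2$ samples, Steps 1 and 2 alone give expected error at most $4\alpha/(1-\lambda^2)+2(k+1)/n_2$.

The confidence term can also be made additive, using a result that the proof above does not need. Lugosi and Mendelson [16] show that for each $\zeta$ there is an estimator of the mean of $n$ i.i.d. vectors with covariance $\Sigma$ whose squared error is $O\big((\operatorname{tr}\Sigma+\|\Sigma\|_{\mathrm{op}}\log(2/\zeta))/n\big)$ with probability at least $1-\zeta$. For $\mathbf z\mathbf e_y^\top$, the trace is at most $k+1$. The operator norm is at most one, since $\mathbb E(\mathbf z^\top\mathbf M\mathbf e_y)^2\le\mathbb E|\mathbf M^\top\mathbf z|^2=\|\mathbf M\|_F^2$ for every $\mathbf M$. With that estimator, the second term of (3) becomes $O\big((k+\log(2/\zeta))/n_2\big)$.
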